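\documentclass[jmp,amsmath,amssymb]{revtex4-1}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Local Floquet Hamiltonians with Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Floquet Hamiltonian should be local as well as symmetric. Loring and Vides
found the index that decides when a chiral unitary matrix $U$ has a chiral
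logarithm, with no regard to locality. We determine when a local unitary matrix
$U$ is close to $e^{-iH}$ for an $H$ that is both symmetric and local. The only
obstruction is the distance from a family of localizers, built from $U$ and the
position operators, to the invertible matrices of trivial index. No spectral gap
or translation invariance is assumed, the constants do not depend on the size of
the system, and the exponent in the estimate is optimal. In one dimension the
result holds for any family of on-site symmetries. With the normalization
$\|H\|\leq\pi$ it holds also in two dimensions with no symmetry or with time
reversal $\cT^2=-I$, and up to four dimensions with time reversal $\cT^2=I$. In
the last case there is no obstruction up to three dimensions.
\end{abstract}

\maketitle

\section{Introduction}

A periodically driven system is usually studied through a static stand-in, a
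Hermitian matrix $H$ for which $e^{-iH}$ is the evolution $U$ over one period. To
be read as a Hamiltonian, $H$ needs two properties. It should have the symmetries
of the drive, and it should not couple distant parts of the sample.

Loring and Vides \cite[Sec.~III]{LV} dealt with the first property. Time reversal
causes no trouble. Their main theorem concerns a grading $\Gamma$ with eigenspaces
of equal dimension. A unitary with $\Gamma U\Gamma=U^\dagger$ equals $e^{-iH}$ for
some Hermitian $H$ anticommuting with $\Gamma$ exactly when $\sig(U\Gamma)=0$, and
this index vanishes whenever $U$ comes from a chiral drive.

That index cannot see the second property. A driven chain can have an eigenvector
for $-1$ at each end, of opposite chirality. These cancel in the signature, and yet
any chiral logarithm must reach from one end of the chain to the other. In a
disordered or gapless system there may be many eigenvalues near $-1$, and it is
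not clear what should be counted.

Here we treat the two properties together. In one dimension, let $X$ be the
position operator, in any chosen unit of length. We replace $U\Gamma$ by the
Hermitian matrices
\[
\Gamma\bigl(U+I+\tanh(X-x)\bigr),\qquad x\in\mathbb{R}.
\]
Let $\mu_\pi(U)$ be the largest distance from one of these to the invertible
Hermitian matrices with the signature of $\Gamma$. We prove
\begin{equation}\label{eq:intro}
\frac1C\,\mu_\pi(U)\;\leq\;\inf_H\Bigl(\|e^{-iH}-U\|+\|[X,H]\|\Bigr)
\;\leq\;C\Bigl(\mu_\pi(U)+\|[X,U]\|^{1/2}\Bigr),
\end{equation}
where $H$ ranges over Hermitian matrices anticommuting with $\Gamma$ and $C$ is
universal. The $H$ we construct has exponentially decaying matrix elements. The
exponent $1/2$ cannot be improved. The criterion of Loring and Vides is the case
$X=0$.

The same inequalities hold in one dimension for any family of unitary and
antiunitary symmetries commuting with $X$, and so in all ten Altland--Zirnbauer
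classes \cite{AZ}. With the normalization $\|H\|\leq\pi$ they hold up to dimension
two in classes A, AII and C, up to dimension three in class CI, and up to dimension
four in class AI. In particular, a local drive in at most three dimensions whose
only imposed symmetry is time reversal with $\cT^2=I$ always has a time reversal
symmetric effective Hamiltonian with error $\varepsilon$ and decay length
$O(1/\varepsilon)$.

Several earlier results bear on this problem. When $U$ has a spectral gap, Osborne
\cite{Os} constructed approximately local logarithms. For translation invariant
quasi-free chains, Zimbor\'as, Farrelly, Farkas and Masanes \cite{ZFFM} found exact
logarithms without a gap, with couplings that may decay as slowly as the inverse
distance. Cedzich et al.\ \cite{CGG} defined indices at $\pm1$ in all ten classes and
classified one-dimensional walks with essential gaps. We borrow their notion of a
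balanced subspace.

Closest in spirit is the work on almost commuting matrices. This includes Lin's
theorem \cite{Lin,FR}, its sharp form due to Kachkovskiy and Safarov \cite{KS}, and
its symmetric forms due to Loring and S{\o}rensen \cite{LS} and Herrera \cite{He}.
An and Liu \cite{AL} recently used Lin's theorem to prove real rank zero for uniform
Roe algebras in dimension one. If $U$ and $X$ are moved to a commuting pair, then a
logarithm of the new unitary commutes with the new position. Thus in one dimension,
with no symmetry, the existence of approximate local logarithms is not new. This
reasoning does not settle the symmetric problem, since in Remark~\ref{rem:ends} the
matrices $U$ and $X$ commute exactly and there is still no local chiral logarithm.
The shape of Equation~\ref{eq:intro} is modeled on \cite[Theorem~1.1]{KS}, and our
use of polar decompositions in a sequence algebra follows Friis and R{\o}rdam
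\cite{FR}.

Our test matrices are variants of Loring's spectral localizer \cite{Lo}, assembled
one coordinate at a time as in \cite{JM}. Localizers of an already computed Floquet
Hamiltonian have been used to detect boundary modes \cite{GAB,WCC}. Ours are built
from $U$ itself, and the main point is the converse statement: when they detect
nothing, a local symmetric Hamiltonian exists.

There are some limitations. We work in a finite-dimensional single-particle space.
The constants come from a compactness argument and are not explicit, and we do not
analyze floating point error. We make no claim of existence beyond the dimensions
listed above.

Section~\ref{sec:setup} sets up symmetries, locality and the localizers.
Section~\ref{sec:main} states the main theorem, proves the lower bound, and reduces
the upper bound to opening a gap at $-1$. The gap is opened in
Section~\ref{sec:gap}. Section~\ref{sec:classes} works out the individual symmetry
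classes and gives two examples.

\section{Local time evolution, with symmetries}
\label{sec:setup}

\subsection{Structured matrices}

All matrices act on a finite-dimensional Hilbert space, and $\|\cdot\|$ is the
operator norm. We write $\gap(M)$ for the smallest singular value of $M$, and
$\re M$ for $\frac12(M+M^\dagger)$. For invertible $M$ the polar factor is
$\pol(M)=M(M^\dagger M)^{-1/2}$.

A \emph{symmetry family} $\cG$ is a set of pairs $(g,\tau)$, with $g$ unitary or
antiunitary and $\tau=\pm1$. A matrix $M$ is \emph{structured} if, for all pairs in
$\cG$,
\[
gMg^{-1}=M\quad(\tau=1),\qquad gMg^{-1}=M^\dagger\quad(\tau=-1).
\]
A Hermitian matrix $H$ is \emph{admissible} if $iH$ is structured. Chiral symmetry
is the pair $(\Gamma,-1)$, for which admissible means $\Gamma H=-H\Gamma$. Time
reversal is the pair $(\cT,-1)$, for which it means $\cT H=H\cT$.

The structured matrices form a real vector space $\cS(\cG)$ containing $I$. This
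space is closed under adjoints, inverses, and the products $MN+NM$ and $MNM$. With
$M$ it contains $Mh(M^\dagger M)$ for real $h$. With a normal $M$ it contains $f(M)$
whenever $f(\bar z)=\overline{f(z)}$. A Hermitian matrix is structured when it
commutes with every $g$, and an anti-Hermitian $J$ is structured when
$gJg^{-1}=\tau J$.

Let $\cS^\times(\cG)$ be the set of invertible structured matrices. It is dense in
$\cS(\cG)$, as we can add real multiples of $I$. Let $\cS_0(\cG)$ be its connected
component containing $I$. The path $M(M^\dagger M)^{-t/2}$ shows that $M$ and
$\pol(M)$ lie in the same component.

\subsection{Floquet systems with position}

Position in $d$ dimensions is given by commuting Hermitian matrices $X_1,\dots,X_d$.
We always assume that the symmetries are on-site, meaning that every $g$ commutes
with every $X_i$. Let $E_x$ be the joint spectral projection at $x\in\mathbb{R}^d$.
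We measure locality by
\[
\partial(M)=\max_i\|[X_i,M]\| .
\]
Unless we say otherwise, $C$ is a constant that depends only on $d$ and may change
from line to line.

Consider a drive $H(t)$ of period $T$, with propagator $U(t)$. It has the symmetry
$(g,\tau)$ if $g\,iH(t)\,g^{-1}=\tau\,iH(\tau t)$. Then $gU(t)g^{-1}$ and $U(\tau t)$
solve the same initial value problem. Since $U(-T)=U(T)^\dagger$, the Floquet operator
$U(T)$ is structured. Duhamel's formula gives
\begin{equation}\label{eq:drive}
\partial(U(T))\leq\int_0^T\partial(H(t))\,dt .
\end{equation}

We use two standard commutator estimates. If $Q$ is Hermitian and $f'$ is the Fourier
transform of a measure of total variation $c$, then
\begin{equation}\label{eq:lip}
\|[f(Q),M]\|\leq c\,\|[Q,M]\| .
\end{equation}
This covers any fixed smooth function on a compact interval. For $f=\tanh$ we have
$c=1$, because $\mathrm{sech}^2$ is positive definite. Also
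\begin{equation}\label{eq:pol}
\partial(\pol(M))\leq\partial(M)/\gap(M).
\end{equation}
This follows from the principal value integral
$\sgn(D)=\frac1\pi\int_{\mathbb{R}}(D-it)^{-1}dt$, applied to the Hermitian block
matrix $D$ with off-diagonal blocks $M$ and $M^\dagger$.

\subsection{Logarithms, ignoring position}

Call a subspace \emph{invariant} if every $g$ preserves it. Call an invariant
subspace \emph{balanced} if it carries an invertible, structured, anti-Hermitian
operator $J$. Passing to the polar factor, we can assume $J^2=-I$.

The next lemma is the theorem of \cite{LV} in the chiral case, and in the ten
standard classes it is essentially contained in \cite{CGG}. We need it for arbitrary
$\cG$.

\begin{lem}\label{lem:global}
For a structured unitary $U$ the following are equivalent.
\begin{enumerate}
\item $U\in\cS_0(\cG)$.
\item $\ker(U+I)$ is balanced.
\item $U=e^{-iH}$ with $H$ admissible and $\|H\|\leq\pi$.
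\end{enumerate}
\end{lem}

\begin{proof}
Given (2), let $-iH$ be $\pi J$ on $\ker(U+I)$ and the principal logarithm of $U$ on
the complement. This gives (3). The path $e^{-itH}$ shows that (3) implies (1).

For the last implication we need cancellation. Suppose $E\oplus F$ and $F$ are
balanced, by $J$ and $J_F$. For all but finitely many real $t$, both
$J+t(0\oplus J_F)$ and its compression to $F$ are invertible. The Schur complement is
then an invertible, structured, anti-Hermitian operator on $E$. So $E$ is balanced.

Fix a structured unitary $U_0$, and let $P_0$ project onto $\ker(U_0+I)$. Choose a
short closed arc centered at $-1$ containing no other eigenvalue of $U_0$. For a
structured unitary $U$ near $U_0$, its spectral projection $P$ for this arc satisfies
$\|P-P_0\|<1$. The polar decomposition of $P_0P$ gives a unitary between the two
ranges that commutes with every $g$. The range of $P$ is $\ker(U+I)\oplus F$, where
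$F$ is balanced by $U-U^\dagger$. By cancellation, (2) holds for $U$ exactly when it
holds for $U_0$. Thus (2) is constant along paths of structured unitaries, and it
holds for $I$.
\end{proof}

\subsection{Localizers at quasienergy $\pi$}

For $d>1$ we need to double the Hilbert space. Put
\[
\widehat M=\begin{bmatrix}0&-M^\dagger\\ M&0\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
\tilde g=\begin{bmatrix}g&0\\0&g\end{bmatrix}\ (\tau=1),\qquad
\tilde g=\begin{bmatrix}0&g\\ g&0\end{bmatrix}\ (\tau=-1).
\]
The \emph{double} of $\cG$ consists of $(\Sigma,-1)$ and all the pairs
$(\tilde g,\tau)$. Direct multiplication shows that $M\mapsto\widehat M$ is a real
linear isometry from $\cS(\cG)$ onto the anti-Hermitian matrices that are structured
for the double. Let $\cG_0=\cG$, and let $\cG_{k+1}$ be the double of $\cG_k$.
Position operators act diagonally on doubled spaces, so
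$\partial(\widehat M)=\partial(M)$.

Given a structured $A$ and $x\in\mathbb{R}^d$, set $s_k=\tanh(X_k-x_k)$ and
\[
L_1(x)=A+s_1,\qquad L_{k+1}(x)=\widehat{L_k(x)}+s_{k+1}.
\]
Then $L_k(x)\in\cS(\cG_{k-1})$. Define
\[
\mu(A)=\sup_{x\in\mathbb{R}^d}\dist\bigl(L_d(x),\cS_0(\cG_{d-1})\bigr),
\qquad \mu_\pi(U)=\mu(U+I).
\]
Notice that $|\mu_\pi(U)-\mu_\pi(U')|\leq\|U-U'\|$, and that $\mu_\pi(U)\leq d+3$ for
unitary $U$.

We say $\cG$ is \emph{$d$-regular} if $\cS^\times(\cG_k)$ is connected for
$0\leq k\leq d-2$. This says that no index arises in dimensions below $d$.
\emph{Every family is $1$-regular.} If $\cG$ is $(d+1)$-regular then, by density of
the invertibles, $\mu$ vanishes identically in dimension $d$.

\section{Local, symmetry preserving effective Hamiltonians}
\label{sec:main}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
For each $d$ there is a constant $C$ such that the following hold for every
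$d$-regular family of on-site symmetries and every structured unitary $U$.
\begin{enumerate}
\item Suppose $\varepsilon>0$, $\mu_\pi(U)\leq\varepsilon$ and
$\partial(U)\leq\varepsilon^2$. Then there is an admissible $H$ with $\|H\|\leq\pi$ and
\[
\|e^{-iH}-U\|\leq C\varepsilon,\qquad \partial(H)\leq C\varepsilon,\qquad
\|E_xHE_{x'}\|\leq4e^{-|x-x'|/(C\varepsilon)} .
\]
\item Every admissible $H$ with $\|H\|\leq\pi$ satisfies
\[
\mu_\pi(U)\leq\|e^{-iH}-U\|+C\,\partial(H).
\]
When $d=1$ this holds with no restriction on $\|H\|$.
\end{enumerate}
\end{thm}

Equation~\ref{eq:intro} follows by letting $\varepsilon$ decrease to
$\max(\mu_\pi(U),\partial(U)^{1/2})$. If this number is zero, compactness of the ball
$\|H\|\leq\pi$ gives an exact admissible logarithm that commutes with position.

\subsection{The obstruction}

Since $\mu_\pi$ is $1$-Lipschitz, part (2) follows from the next two lemmas.

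\begin{lem}
If $H$ is admissible and $\|H\|\leq\pi$ then $\mu_\pi(e^{-iH})\leq C\,\partial(H)$.
\end{lem}

\begin{proof}
Let $\beta=\partial(H)$. Fix $x$ and $0\leq t<1$, and let $L_k$ be the localizers of
$e^{-itH}+I$. Put $F_1=e^{-itH/2}$, $F_{k+1}=\widehat{F_k}$ and $D=\cos(tH/2)$. Then
$D\geq1-t$, and $\|[s_i,F_k]\|\leq\beta$ by Equation~\ref{eq:lip}.

We have $F_1^\dagger L_1=2D+F_1^\dagger s_1$ and
$L_1F_1^\dagger=2D+s_1F_1^\dagger$. By Equation~\ref{eq:lip}, the real part of each is
within $C\beta$ of
\[
(2+s_1)^{1/2}D(2+s_1)^{1/2}\geq1-t .
\]
Next,
\[
F_{k+1}^\dagger\widehat{L_k}=F_k^\dagger L_k\oplus F_kL_k^\dagger,\qquad
\widehat{L_k}F_{k+1}^\dagger=L_k^\dagger F_k\oplus L_kF_k^\dagger .
\]
As $F_{k+1}$ is anti-Hermitian, the real parts of $F_{k+1}^\dagger s_{k+1}$ and
$s_{k+1}F_{k+1}^\dagger$ are $\pm\frac12[s_{k+1},F_{k+1}]$. By induction, both
$\re(F_k^\dagger L_k)$ and $\re(L_kF_k^\dagger)$ are at least $1-t-C\beta$.

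Also $\re F_d\geq0$. So if $1-t>C\beta$ then $L_d+r$ is invertible for all $r\geq0$,
which puts $L_d$ in $\cS_0(\cG_{d-1})$. For such $t$ we get $\mu_\pi(e^{-itH})=0$ and
hence $\mu_\pi(e^{-iH})\leq\pi(1-t)$. This proves the lemma when $C\beta<1$, and
otherwise we use $\mu_\pi\leq d+3$.
\end{proof}

\begin{lem}
If $d=1$ then $\mu_\pi(e^{-iH})\leq C\,\partial(H)$ for every admissible $H$.
\end{lem}

\begin{proof}
Fix $x$ and any $\rho>\partial(H)$. As $\mu_\pi\leq4$, we can assume $\rho$ is below a
small universal constant. The localizer is $e^{-iH}+y$, where $y=I+s_1$.

Choose an even Schwartz probability density $k$ with Fourier transform supported in
$[-1,1]$, and set
\[
y_0=\int k(u)\,e^{iuH}ye^{-iuH}\,du .
\]
Then $\|y_0-y\|\leq C\rho$. Let $y_1$ be the block diagonal part of $y_0$ with respect
to the positive, zero and negative spectral subspaces of $H$. Put
$y_t=(1-t)y_0+ty_1$ and $Q_t=e^{-iH}+y_t$ for $0\leq t\leq1$. These are structured,
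since $k$ is even and each $g$ conjugates $H$ to $\pm H$. We have $0\leq y_t\leq2$ and
$\|[H,y_t]\|\leq\rho$. If $\Pi$ is the spectral projection of $H$ for $[-1,1]$, the
condition on $k$ gives $y_t-y_1=\Pi(y_t-y_1)\Pi$.

Let $\varphi$ be smooth and real, equal to $1$ on $[-1,1]$ and supported in
$[-\frac32,\frac32]$. For $w=\varphi(H)v$ we have
$\re\langle w,Q_tw\rangle\geq\cos(\frac32)\|w\|^2$. Commuting $\varphi(H)$ past $Q_t$
gives
\begin{equation}\label{eq:Pi}
\|\Pi v\|\leq C\bigl(\|Q_tv\|+\rho\|v\|\bigr),
\end{equation}
and the same holds for $Q_t^\dagger$.

Choose $0<r<\rho$ with $Q_1+r$ invertible, and let $W$ be its polar factor. Then $W$
commutes with $i\sgn(H)$ and is the identity on $\ker H$. So $i\sgn(H)$ balances
$\ker(W+I)$, and $W\in\cS_0(\cG)$. The matrix $M=Q_1+r+\rho W$ therefore lies in
$\cS_0(\cG)$, with $\gap(M)\geq\rho$ and $\|M-Q_1\|\leq2\rho$. Equation~\ref{eq:Pi}
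for $Q_1^\dagger$ gives $\|\Pi v\|\leq C\|M^\dagger v\|$, that is,
$\|M^{-1}\Pi\|\leq C$.

Suppose $(M+y_t-y_1)v=0$ for a unit vector $v$. Then $\|Q_tv\|\leq2\rho$, so
$\|\Pi v\|\leq C\rho$, and
\[
1=\|M^{-1}\Pi(y_t-y_1)\Pi v\|\leq C\rho .
\]
This is impossible for small $\rho$. Hence $M+y_0-y_1$ is in $\cS_0(\cG)$, and it is
within $C\rho$ of $e^{-iH}+y$.
\end{proof}

\subsection{Principal logarithms across a small gap}

Once a gap has been opened at $-1$, smoothing and a Combes--Thomas argument \cite{CT}
finish the job.

\begin{lem}\label{lem:log}
Let $K\geq1$ and $0<\varepsilon\leq K^{-2}$. Suppose $U$ is a structured unitary and
$B$ is structured and anti-Hermitian, with
\[
\partial(U)\leq\varepsilon^2,\qquad \|B\|\leq K\varepsilon,\qquad
\partial(B)\leq K\varepsilon^2,\qquad \gap(U+I+B)\geq\varepsilon .
\]
Then the conclusion of Theorem~\ref{thm:main}(1) holds, with $C$ depending only on $K$
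and $d$.
\end{lem}

\begin{proof}
The matrix $U_1=e^{-B/2}Ue^{-B/2}$ is a structured unitary with
$\|U_1-U\|\leq K\varepsilon$ and $\partial(U_1)\leq(K+1)\varepsilon^2$. Moreover,
\[
\gap(U_1+I)=\gap(U+e^B)\geq\varepsilon-\tfrac12\|B\|^2\geq\varepsilon/2 .
\]
For $|w|=1$ we have $|w+t|^2=(t-1)^2+t|w+1|^2$, and so
\begin{equation}\label{eq:res}
\|(U_1+t)^{-1}\|^2\leq\frac{8}{(t-1)^2+\varepsilon^2}\qquad(t\geq0).
\end{equation}

Let $r=R\varepsilon$, with $R$ to be chosen. For $z\in\mathbb{C}^d$ put
$\alpha_z(M)=e^{z\cdot X/r}Me^{-z\cdot X/r}$. With $k$ the standard Gaussian density on
$\mathbb{R}^d$, let
\[
M=\int k(p)\,\alpha_{ip}(U_1)\,dp .
\]
This is structured because $k$ is even. Shifting the contour gives
\[
\alpha_z(M)-U_1=\int k(p+iz)\bigl(\alpha_{ip}(U_1)-U_1\bigr)\,dp .
\]
For $|z|\leq1$ this has norm at most $C\partial(U_1)/r\leq C\varepsilon/R$. The same
bound holds for $\alpha_z(M^\dagger)-U_1^\dagger$. Let $U_2=\pol(M)$. Expanding
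$(M^\dagger M)^{-1/2}$ in the binomial series, we can fix $R$ so that
$\|\alpha_z(U_2)-U_1\|\leq\varepsilon/200$ for all $|z|\leq1$.

By Equation~\ref{eq:res}, each $\alpha_z(U_2)+t$ has an inverse of norm at most
$2\|(U_1+t)^{-1}\|$. The formula
$\log N=\int_0^\infty\bigl((1+t)^{-1}-(N+t)^{-1}\bigr)dt$ now gives
\[
\|\alpha_z(\log U_2)-\log U_1\|\leq2\cdot\frac{\varepsilon}{200}\cdot
\frac{8\pi}{\varepsilon}<\frac12 .
\]
Take $H=i\log U_2$. It is admissible, $\|H\|\leq\pi$, and $e^{-iH}=U_2$ is within
$(K+1)\varepsilon$ of $U$. We have shown $\|\alpha_z(H)\|\leq4$ for $|z|\leq1$. Cauchy's
estimate gives $\partial(H)\leq4r$, and the choice $z=(x-x')/|x-x'|$ gives the
exponential decay.
\end{proof}

\section{Symmetry preserving gap opening}
\label{sec:gap}

The construction is suggested by a telescoping product. As $x$ sweeps across the
sample, the polar factor of $U+I+\tanh(X-x)$ changes from a unitary with a gap at $-1$
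to $U$ itself. The ratio of two consecutive polar factors is far from $I$ only in a
bounded region. We take a logarithm of each ratio, with no concern for its locality in
this direction, then cut these logarithms off and add them.

\subsection{Polar factors of localizers}

No symmetry is involved in this subsection or the next. A \emph{$\delta$-system}
consists of a Hermitian matrix $Y$, a unitary $V$ with $\|[Y,V]\|\leq\delta$, and
unitaries $W_j$ for $j\in\mathbb{Z}$, where $W_j$ is the polar factor of an invertible
matrix within $\delta$ of
\[
N_j=V+I+\tanh(Y-j).
\]

Consider a sequence of $\delta_n$-systems with $\delta_n\to0$, of any matrix sizes. Let
$\mathcal{B}$ be the $C^*$-algebra of bounded sequences of matrices of these sizes,
modulo the sequences tending to zero. We write $V$, $W_j$, $N_j$ and $f(Y)$, for $f$
continuous on $[-\infty,\infty]$, also for the classes in $\mathcal{B}$. Let $\cD$ be
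the $C^*$-algebra they generate.

\begin{lem}\label{lem:comm}
The algebra $\cD$ is commutative.
\end{lem}

\begin{proof}
By Equation~\ref{eq:lip}, $V$ and the $f(Y)$ generate a commutative algebra $\cD_0$. It
is a quotient of the continuous functions of $(z,\xi)$, where $|z|=1$ and
$\xi\in[-\infty,\infty]$. The function representing $N_j$ vanishes only at $(-1,j)$.
So the elements $\lambda I+|N_j|c$, with $\lambda\in\mathbb{C}$ and $c\in\cD_0$, are
dense in $\cD_0$.

In $\mathcal{B}$ we have $N_j=W_j|N_j|$. As $N_j$ is normal, $W_j$ commutes with
$|N_j|$. Then $W_j|N_j|c=N_jc=cN_j=|N_j|cW_j$, so $W_j$ commutes with $\cD_0$. For
$k\neq j$ it follows that $[W_j,W_k]|N_j|=[N_j,W_k]=0$, and likewise
$[W_j,W_k]|N_k|=0$. Since $|N_j|+|N_k|$ is invertible, $[W_j,W_k]=0$.
\end{proof}

A character of $\cD$ determines a point $(z,\xi)$ and unit scalars $w_j$. Here $w_j$ is
the phase of $n_j=z+1+\tanh(\xi-j)$ unless $(z,\xi)=(-1,j)$. Put
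$\zeta_j=\overline{w_j}w_{j+1}$ and take arguments in $(-\pi,\pi]$. We record three
facts.
\begin{enumerate}
\item[(a)] If $z=1$ then all $w_j=1$. If $z$ is not real then $\arg w_j$ has the sign
of $\im z$, and $|\arg w_j|$ is less than $\pi$ and nondecreasing in $j$. In both cases
$w_j\neq-1$, $\zeta_j\neq-1$ and $(\im z)\arg\zeta_j\geq0$.
\item[(b)] If $z=-1$ then $w_j=1$ for $j<\xi$ and $w_j=-1$ for $j>\xi$. If $\xi$ is
infinite then all $\zeta_j=1$. If $\xi$ is finite, there are two consecutive $\zeta_j$
with product $-1$, and all the others equal $1$.
\item[(c)] If $|\xi-j|\geq3$ then $|\arg\zeta_j|<1$. Indeed $|n_j|\geq\tanh2$ while
$|n_j-n_{j+1}|\leq1-\tanh2$.
\end{enumerate}
In particular, $w_j=-1$ forces $w_{j+1}=-1$. Also $\zeta_j=-1$ forces $z=-1$ and
$\zeta_k=1$ for all $k\neq j$.

A logarithm of a unitary in $\cD$ need not lie in $\cD$. The next lemma shows that this
matters only at the branch cut.

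\begin{lem}\label{lem:cut}
Let $\Theta\in\mathcal{B}$ be Hermitian, with $\|\Theta\|\leq\pi$ and
$Z=e^{i\Theta}\in\cD$. Suppose $c\in\cD$ vanishes at every character where $Z=-1$. Then,
for $h$ continuous on $[-\pi,\pi]$, the product $c\,h(\Theta)$ equals $h(\Theta)c$, lies
in $\cD$, and has the value $c\,h(\arg Z)$ at each character.
\end{lem}

\begin{proof}
Let $\varphi_m(w)=\min(1,m|w+1|)$. Then $c\,\varphi_m(Z)\to c$ in norm. The function
$\varphi_m\cdot(h\circ\arg)$ is continuous on the circle, and its value on $Z$ is
$\varphi_m(Z)h(\Theta)$. So the claims hold for $c\,\varphi_m(Z)$, and they pass to the
limit.
\end{proof}

\begin{lem}\label{lem:next}
For each $\gamma>0$ there is a $\delta>0$ such that, in any $\delta$-system,
$\|[\Phi,W_{j+1}]\|\leq\gamma$ whenever $\Phi$ is Hermitian, $\|\Phi\|\leq\pi$ and
$e^{i\Phi}=W_j$.
\end{lem}

\begin{proof}
If not, take counterexamples with $\delta_n\to0$, and translate $Y$ by integers so that
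$j=0$. The element $c=W_1+I$ vanishes wherever $W_0=-1$. By Lemma~\ref{lem:cut} it
commutes with $\Phi$ in $\mathcal{B}$, a contradiction.
\end{proof}

\subsection{Adding up logarithms}

Fix a smooth, odd, nondecreasing function $\psi$ on $[-\pi,\pi]$ that is $0$ on $[0,1]$
and $1$ on $[\frac54,\pi]$. Let $P_j$ be the spectral projection of $Y$ for $[j-4,j+4]$.

\begin{lem}\label{lem:glue}
There is a universal $\delta_0\in(0,1]$ with the following property. In a
$\delta_0$-system, suppose $\Theta_j$ are Hermitian matrices with $\|\Theta_j\|\leq\pi$
and $\|e^{i\Theta_j}-W_j^\dagger W_{j+1}\|\leq\delta_0$. Put
\[
\Psi=\sum_jP_j\psi(\Theta_j)P_j,\qquad G=2(V+I)+i(I-V)\Psi .
\]
Then $\|\Psi\|\leq9$, $\|[Y,\Psi]\|\leq72$ and $\gap(G)\geq\frac1{10}$.
\end{lem}

\begin{proof}
Since $\sum_jP_j\leq9$, any Hermitian matrices $R_j$ satisfy
\begin{equation}\label{eq:nine}
\Bigl\|\sum_jP_jR_jP_j\Bigr\|\leq9\sup_j\|R_j\| .
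\end{equation}
Together with $\|(Y-j)P_j\|\leq4$ this gives the first two bounds. They imply
$\|[Y,G]\|\leq155$.

Suppose the last bound fails along a sequence with $\delta_n\to0$. We first localize the
failure. Fix a smooth real $f$, supported in some interval $[-\ell,\ell]$, with
$\|f\|_2=1$ and $\|f'\|_2\leq1/4000$. Let $v$ be a unit vector with $\|Gv\|<0.1$. Then
$\int\|f(Y-s)v\|^2ds=1$, and by Plancherel's theorem
\[
\int\|[G,f(Y-s)]v\|^2ds=\int|\hat f(p)|^2\,\|[G,e^{ipY}]v\|^2dp\leq(155/4000)^2 .
\]
Hence $\int\|Gf(Y-s)v\|^2ds<0.14^2$. For some $s$, normalizing $f(Y-s)v$ gives a unit
vector $u$ with $\|Gu\|<0.14$. After an integer translation of $Y$, we can assume $u$ is
in the spectral subspace of $Y$ for $[-\ell-1,\ell+1]$.

Let $h$ be real and continuous, equal to $1$ on that interval and supported in
$[-\ell-2,\ell+2]$. We get a contradiction if we show that, in $\mathcal{B}$,
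\begin{equation}\label{eq:goal}
h(Y)G^\dagger Gh(Y)\geq\tfrac1{25}h(Y)^2 .
\end{equation}

Write $\Psi_j=\psi(\Theta_j)$. In $\mathcal{B}$ we have
$e^{i\Theta_j}=W_j^\dagger W_{j+1}$, so every even continuous function of $\Theta_j$ is
in $\cD$. Let $\chi$ be real and continuous, equal to $1$ on $[j-3,j+3]$ and supported in
$[j-4,j+4]$. By (c), $\Psi_j^2(I-\chi(Y))=0$. Thus $\Psi_j=\chi(Y)\Psi_j\chi(Y)$, and so
$P_j\Psi_jP_j=\Psi_j$. As $P_jh(Y)=0$ for $|j|>\ell+6$, we may replace $\Psi$ in
Equation~\ref{eq:goal} by the finite sum $\Psi'=\sum_{|j|\leq\ell+6}\Psi_j$. Call the
resulting element $G'$.

Both $V+I$ and $\im V$ vanish wherever some $\zeta_j=-1$. By Lemma~\ref{lem:cut}, $V$
commutes with $\Psi'$ and $(\im V)\Psi'\in\cD$. By (a), this product is positive.

Next write $\psi=\psi_1|\psi|^{1/2}$ with $\psi_1$ continuous. For $j\neq k$,
\[
\Psi_j\Psi_k=\psi_1(\Theta_j)\,c\,\psi_1(\Theta_k),\qquad
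c=|\Psi_j|^{1/2}|\Psi_k|^{1/2}\in\cD .
\]
The element $c$ vanishes wherever $\zeta_j=-1$ or $\zeta_k=-1$. Two applications of
Lemma~\ref{lem:cut} put $\Psi_j\Psi_k$ in $\cD$. Therefore $\Psi'^2\in\cD$, with value
$t^2$ at a character, where $t=\sum_{|j|\leq\ell+6}\psi(\arg\zeta_j)$. It follows that
\[
G'^\dagger G'=4|V+I|^2+|I-V|^2\Psi'^2+8(\im V)\Psi'
\]
lies in $\cD$ and has value at least $4|z+1|^2+|1-z|^2t^2$.

It remains to bound this below by $1/25$ when $|\xi|\leq\ell+2$. This is clear if
$|z+1|\geq\frac1{10}$. Otherwise it suffices to show $|t|\geq1$. By (a) and (b) the
nonzero terms of $t$ have a common sign, so we need only one term with
$|\arg\zeta_j|\geq\frac54$. If $z=-1$, then (b) provides one with
$|\arg\zeta_j|\geq\pi/2$. If $0<|z+1|<\frac1{10}$, choose $j$ with
$|\xi-j|\leq\frac12$. Since $\tanh\frac12>0.46$, we have $|\arg w_{j-1}|<\frac14$ and
$|\arg w_{j+1}|>\pi-\frac14$. Thus
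\[
|\arg\zeta_{j-1}|+|\arg\zeta_j|>\pi-\tfrac12>\tfrac52,
\]
and one of the two terms exceeds $\frac54$.
\end{proof}

\subsection{Magnifying the spectrum}

Lemma~\ref{lem:glue} works at scale one, and we need a gap at scale $\varepsilon$. We
magnify with a M\"obius transformation. From here on $A$ is a structured matrix that is
either anti-Hermitian, in which case we set $a=0$, or of the form $U+I$ with $U$ unitary,
in which case we set $a=1$. In both cases $A$ is normal and $A+A^\dagger=aA^\dagger A$.

For $b\geq0$, $0<\lambda\leq1$ and a fixed real $x$, let
\[
A_b=A(I+bA)^{-1},\qquad S_\lambda=\lambda\tanh\bigl((X_1-x)/\lambda\bigr).
\]
These are structured, and $(I+bA)^{-1}=I-bA_b$ is a contraction. One checks that
\begin{equation}\label{eq:Ab}
A_b+A_b^\dagger=(a+2b)A_b^\dagger A_b,\qquad
[X_i,A_b]=(I+bA)^{-1}[X_i,A](I+bA)^{-1}.
\end{equation}
The first identity says that $I-(a+2b)A_b$ is unitary.

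\begin{lem}\label{lem:magnify}
Suppose $\|[X_1,A]\|\leq\varepsilon^2$, and that $M=A+S_1+E$ satisfies
$\|E\|\leq K\varepsilon$ and $\gap(M)\geq\varepsilon>0$. Let $\eta=\Lambda\varepsilon\leq1$,
where $\Lambda>4(2K+3)^2$. Then
\[
\gap(A_b+S_\lambda+E)\geq\varepsilon/2
\]
whenever $\eta\leq\lambda\leq1$, $b\geq0$ and $a+2b\leq1/\lambda$.
\end{lem}

\begin{proof}
Let $N=A_b+S_\lambda$ and $a'=a+2b$. Equation~\ref{eq:Ab} gives
\[
N^\dagger N=S_\lambda^2+A_b^\dagger(I+a'S_\lambda)A_b+(I-a'A_b^\dagger)[S_\lambda,A_b].
\]
The middle term is positive since $a'\lambda\leq1$, and the last has norm at most
$\varepsilon^2$. Thus
\begin{equation}\label{eq:apriori}
\|S_\lambda v\|\leq\|Nv\|+\varepsilon\|v\|,\qquad
\|A_bv\|\leq2\|Nv\|+\varepsilon\|v\| .
\end{equation}
The same holds with $A$ replaced by $A^\dagger$. We use that version at $b=0$ and
$\lambda=1$, together with $\varepsilon\|v\|\leq\|M^\dagger v\|$, to get
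\[
\|M^{-1}S_1\|\leq K+2,\qquad\|M^{-1}A\|\leq2K+3 .
\]

Let $q(t)=1-\lambda\tanh(t/\lambda)/\tanh t$, with $q(0)=0$. With $u=t/\lambda$ we have
\[
0\leq q(t)\leq1-\frac{\tanh u}{u}\leq\tanh^2u\leq|\tanh u| .
\]
So $Q=q(X_1-x)$ satisfies $\|Qv\|\leq\|S_\lambda v\|/\eta$. Also $b\leq1/\eta$, and
\[
N+E=M-A\,(bA_b)-S_1Q .
\]

Suppose $\|(N+E)v\|<\varepsilon/2$ for a unit vector $v$. Then
$\|Nv\|\leq(K+1)\varepsilon$. By Equation~\ref{eq:apriori},
$\|S_\lambda v\|\leq(K+2)\varepsilon$ and $\|A_bv\|\leq(2K+3)\varepsilon$. Applying
$M^{-1}$ to the last display, we find
\[
1=\|v\|\leq\frac12+\frac{(2K+3)^2+(K+2)^2}{\Lambda}<1,
\]
a contradiction.
\end{proof}

\subsection{Opening the gap}

\begin{thm}\label{thm:gap}
For each $d$ there are constants $K_d\geq1$ and $\varepsilon_d>0$ with the following
property. Suppose $\cG$ is $d$-regular and $A$ is structured, and is either
anti-Hermitian or of the form $U+I$ with $U$ unitary. If $0<\varepsilon\leq\varepsilon_d$,
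$\mu(A)\leq\varepsilon$ and $\partial(A)\leq\varepsilon^2$, then there is a structured
anti-Hermitian $B$ with
\[
\|B\|\leq K_d\varepsilon,\qquad\partial(B)\leq K_d\varepsilon^2,\qquad
\gap(A+B)\geq\varepsilon .
\]
\end{thm}

In any given dimension, this theorem and Lemma~\ref{lem:log} imply
Theorem~\ref{thm:main}(1) for $\varepsilon\leq\min(\varepsilon_d,K_d^{-2})$. For larger
$\varepsilon$ we can take $H=0$. So the proof below completes that of
Theorem~\ref{thm:main}.

\begin{proof}
We use induction on $d$, for all symmetry families at once. When $d\geq2$ we may thus use
both this theorem and Theorem~\ref{thm:main}(1) in dimension $d-1$. Write
$\partial'(M)=\max_{i\geq2}\|[X_i,M]\|$, which is zero if $d=1$.

\emph{Step 1: invertible localizers.} We claim there is a $K$, depending only on $d$, such
that for each real $x$ there is a structured $E$ with
\[
\|E\|\leq K\varepsilon,\qquad\partial'(E)\leq K\varepsilon^2,\qquad
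\gap(L_1(x)+E)\geq\varepsilon,
\]
and with $L_1(x)+E\in\cS_0(\cG)$ if $d=1$.

If $d=1$, choose $M\in\cS_0(\cG)$ within $2\varepsilon$ of $L_1(x)$, and define $E$ by
$L_1(x)+E=M+\varepsilon\pol(M)$. If $d\geq2$, consider the anti-Hermitian matrix
$\widehat{L_1(x)}$, the $(d-1)$-regular family $\cG_1$, and the positions
$X_2,\dots,X_d$. The localizers of this matrix are among the $L_d$ for $A$, and
$\partial'(\widehat{L_1(x)})=\partial'(A)\leq\varepsilon^2$. The induction hypothesis gives
a structured anti-Hermitian perturbation. It has the form $\widehat E$, and this $E$
works.

\emph{Step 2: magnification.} Take $\delta_0$ from Lemma~\ref{lem:glue}. Take
$\delta\leq\delta_0$ from Lemma~\ref{lem:next}, for $\gamma=\delta_0/2$. Fix
$\Lambda\geq40$ with $\Lambda>4(2K+3)^2$ and $\max(K/\Lambda,\Lambda^{-2})\leq\delta$. Put
$\eta=\Lambda\varepsilon$. We choose $\varepsilon_d$ so that $\eta\leq1/360$, and so that
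$\varepsilon_d\leq\varepsilon_{d-1}$ if $d\geq2$. Define $b$ by $a+2b=1/\eta$, and set
\[
Y=X_1/\eta,\qquad V=A_b/\eta-I .
\]
By Equation~\ref{eq:Ab}, $V$ is unitary and $\|[Y,V]\|\leq\Lambda^{-2}$.

For $j\in\mathbb{Z}$, take $x=j\eta$ in Step 1 and let $W_j=\pol(A_b+S_\eta+E)$. This is
defined, by Lemma~\ref{lem:magnify}, and it is structured. Since
$(A_b+S_\eta)/\eta=N_j$ and $\|E\|/\eta\leq K/\Lambda$, we have a $\delta$-system.
Equation~\ref{eq:pol} gives $\partial'(W_j)\leq2(K+1)\varepsilon$.

When $d=1$ we also have $W_j\in\cS_0(\cG)$. To see this, first lower $\lambda$ from $1$ to
$\eta$, and then raise the M\"obius parameter from $0$ to $b$. By Lemma~\ref{lem:magnify}
this is a path in $\cS^\times(\cG)$, and it starts at $L_1(x)+E$.

\emph{Step 3: logarithms of the ratios.} Write $W_j=e^{i\Phi}$ with $\Phi$ Hermitian and
$\|\Phi\|\leq\pi$. By Lemma~\ref{lem:next}, for $0\leq t\leq1$ the matrix
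\[
R_t=\tfrac12\bigl(e^{-it\Phi}W_{j+1}+W_{j+1}e^{-it\Phi}\bigr)
\]
is within $\delta_0/4$ of the unitary $e^{-it\Phi}W_{j+1}$. So $Z_j=\pol(R_1)$ is a
structured unitary with $\|Z_j-W_j^\dagger W_{j+1}\|\leq\delta_0/2$ and
$\partial'(Z_j)\leq C\varepsilon$. We claim there is an admissible $\Theta_j$ with
\[
\|\Theta_j\|\leq\pi,\qquad\|e^{i\Theta_j}-Z_j\|\leq\delta_0/2,\qquad
\partial'(\Theta_j)\leq C\varepsilon .
\]

If $d=1$, Lemma~\ref{lem:global} lets us choose $\Phi$ admissible. Then $R_t$ is a path in
$\cS^\times(\cG)$ starting at $W_{j+1}$. Hence $Z_j\in\cS_0(\cG)$, and
Lemma~\ref{lem:global} gives an exact logarithm.

If $d\geq2$, use the $d-1$ positions $\theta X_i/\varepsilon$, for $i\geq2$, where
$\theta>0$. Their commutators with $Z_j$ have norm at most $C\theta$. As $\cG$ is
$d$-regular, $\mu_\pi(Z_j)=0$ for these positions. Theorem~\ref{thm:main}(1) in dimension
$d-1$ gives $\Theta_j$ with error at most $C\sqrt\theta$ and with
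$\partial'(\Theta_j)\leq C\varepsilon/\sqrt\theta$. A small $\theta$, depending only on
$d$, proves the claim.

\emph{Step 4: the perturbation.} Form $\Psi$ and $G$ as in Lemma~\ref{lem:glue}, and set
$B=i\eta\Psi$. Since $\psi$ is odd and each $P_j$ commutes with the symmetries, $B$ is
structured and anti-Hermitian. We have $\|B\|\leq9\eta$ and $\|[X_1,B]\|\leq72\eta^2$. The
other positions commute with the $P_j$, so Equations~\ref{eq:lip} and \ref{eq:nine} give
$\partial'(B)\leq C\eta\varepsilon$.

Finally, $I-bA_b=\frac12(I-V)+\frac12a\eta(V+I)$, and therefore
\[
(I+bA)^{-1}(A+B)=\frac\eta2\,G+\frac{ia\eta^2}{2}(V+I)\Psi .
\]
As $(I+bA)^{-1}$ is a contraction,
$\gap(A+B)\geq\eta/20-9\eta^2\geq\eta/40\geq\varepsilon$.
\end{proof}

\section{The symmetry classes}
\label{sec:classes}

\subsection{Regularity}

Class A is the empty family. Classes AI and AII are $\{(\cT,-1)\}$, with $\cT$ antiunitary
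and $\cT^2=I$ or $\cT^2=-I$ respectively. Class C is $\{(\cC,1)\}$, with $\cC$ antiunitary
and $\cC^2=-I$. Class CI is $\{(\cT,-1),(\Gamma,-1)\}$, with $\cT$ antiunitary, $\Gamma$
unitary, $\cT^2=\Gamma^2=I$ and $\Gamma\cT=-\cT\Gamma$.

\begin{lem}\label{lem:regular}
Classes A, AII and C are $2$-regular. Class CI is $3$-regular. Class AI is $4$-regular.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:global}, $\cS^\times$ is connected if every invariant subspace $F$ is
balanced. The double of class AI is of class CI, with $\Sigma$ in the role of $\Gamma$. So
it suffices to balance $F$ in the five classes and in the double of class CI.

In classes A, AI and AII take $J=iI$. In class C the space $F$ has an orthonormal basis of
Kramers pairs $v_k,\cC v_k$. Let $Jv_k=iv_k$ and $J\cC v_k=-i\cC v_k$.

In class CI put $\cC=\Gamma\cT$. Then $\cC^2=-I$, and $\cC$ exchanges the two eigenspaces
of $\Gamma$. Take an orthonormal basis $v_k$ of $F\cap\ker(\Gamma-I)$, and let
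$Jv_k=\cC v_k$ and $J\cC v_k=-v_k$. This $J$ commutes with $\cC$ and anticommutes with
$\Gamma$, so it is structured.

In the double of class CI put $Q=i\tilde\Gamma\Sigma$. This is a Hermitian unitary that
anticommutes with $\Sigma$ and commutes with $\tilde\Gamma\tilde\cT=\cC\oplus\cC$. On
$F\cap\ker(Q-I)$ choose $J$ commuting with $\cC\oplus\cC$, as in class C. Extend it by
$-\Sigma J\Sigma$ on $F\cap\ker(Q+I)$. The result commutes with $Q$ and $\cC\oplus\cC$ and
anticommutes with $\Sigma$. Hence it also anticommutes with $\tilde\Gamma$ and $\tilde\cT$.
\end{proof}

\subsection{Time reversal symmetry}

Below the top dimension allowed by Lemma~\ref{lem:regular} there is no obstruction. This
adds locality to the existence results for time reversal symmetric drives in \cite{LV}.

\begin{thm}
Let $H(t)$ be a drive of period $T$ with $\int_0^T\partial(H(t))\,dt\leq v$, where $v>0$.
Assume it is of class AI with $d\leq3$, of class CI with $d\leq2$, or of class A, AII or C
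with $d=1$. Then for every $\varepsilon>0$ there is an admissible $H$ with $\|H\|\leq\pi$
and
\[
\|e^{-iH}-U(T)\|\leq C\varepsilon,\qquad\partial(H)\leq Cv/\varepsilon,\qquad
\|E_xHE_{x'}\|\leq4e^{-\varepsilon|x-x'|/(Cv)} .
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main}(1) with the positions $\varepsilon^2X_i/v$.
Equation~\ref{eq:drive} gives the commutator bound, and $\mu_\pi=0$ by
Lemma~\ref{lem:regular}.
\end{proof}

One dimension higher, Theorem~\ref{thm:main} still applies and says that $\mu_\pi$ is the
only obstruction.

\subsection{Chiral symmetry}

Let $d=1$, and let $\Gamma$ be a unitary with $\Gamma^2=I$ that commutes with $X$. Its
eigenspaces need not have equal dimension. Let $p=\dim\ker(\Gamma-I)$.

A matrix $M$ is structured when $\Gamma M$ is Hermitian. It is in $\cS_0$ when, in
addition, $\Gamma M$ is invertible and $\sig(\Gamma M)=\sig(\Gamma)$. List the eigenvalues
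of $\Gamma M$ as $\lambda_1\geq\dots\geq\lambda_n$, with the conventions
$\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Then
\begin{equation}\label{eq:dist}
\dist(M,\cS_0)=\max(0,-\lambda_p,\lambda_{p+1}).
\end{equation}
One inequality is Weyl's. For the other, move the offending eigenvalues just across zero.
Theorem~\ref{thm:main}, applied to the position $\varepsilon^2X/v$, now reads as follows.

\begin{thm}\label{thm:chiral}
Suppose $U$ is a unitary with $\Gamma U\Gamma=U^\dagger$ and $\|[X,U]\|\leq v$, where
$v>0$. Given $\varepsilon>0$, let $\lambda_k(x)$ be the eigenvalues, in decreasing order, of
\[
\Gamma\bigl(U+I+\tanh(\varepsilon^2X/v-x)\bigr).
\]
If $\lambda_p(x)\geq-\varepsilon$ and $\lambda_{p+1}(x)\leq\varepsilon$ for all $x$, then
there is a Hermitian $H$ with $\Gamma H=-H\Gamma$, $\|H\|\leq\pi$ and
\[
\|e^{-iH}-U\|\leq C\varepsilon,\qquad\|[X,H]\|\leq Cv/\varepsilon,\qquad
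\|E_xHE_{x'}\|\leq4e^{-\varepsilon|x-x'|/(Cv)} .
\]
Conversely, if some Hermitian $H$ with $\Gamma H=-H\Gamma$ has
$\|e^{-iH}-U\|\leq\varepsilon$ and $\|[X,H]\|\leq v/\varepsilon$, then
$\lambda_p(x)\geq-C\varepsilon$ and $\lambda_{p+1}(x)\leq C\varepsilon$ for all $x$.
\end{thm}

When $X=0$ these matrices are $\Gamma(U+t)$ for $0<t<2$, and they are invertible for
$t\neq1$. Their signature is $\sig(U\Gamma)$ for $t<1$ and $\sig(\Gamma)$ for $t>1$. So
$\mu_\pi(U)=0$ exactly when $\sig(U\Gamma)=\sig(\Gamma)$, which is the criterion of
\cite{LV}.

Unlike the global index, $\mu_\pi$ need not vanish for a chiral drive.

\begin{rem}\label{rem:ends}
Consider a driven Su--Schrieffer--Heeger chain, as in \cite{ATD}. Site $j$, for
$1\leq j\leq m$ with $m\geq2$, carries unit vectors $a_j$ and $b_j$ on which $\Gamma$ is
$1$ and $-1$. Let $Q$ be multiplication by $j$, and put
\[
H_0=\sum_{j\leq m}\bigl(a_jb_j^\dagger+b_ja_j^\dagger\bigr),\qquad
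H_1=\sum_{j<m}\bigl(b_ja_{j+1}^\dagger+a_{j+1}b_j^\dagger\bigr).
\]
Running $H_0$, $H_1$, $H_0$ for times $\pi/2$, $\pi$, $\pi/2$ is a chiral drive. Its
Floquet operator is
\[
U=-H_0\bigl(-I+2a_1a_1^\dagger+2b_mb_m^\dagger\bigr)H_0
=I-2b_1b_1^\dagger-2a_ma_m^\dagger .
\]
This commutes with $Q$ and has $\sig(U\Gamma)=0$. Take $X=2Q/(m-1)$, and take $x$ at the
middle of the chain. The localizer is diagonal, with $\lambda_{m+1}=\tanh1$, so
$\mu_\pi(U)\geq\tanh1$. By Theorem~\ref{thm:main}(2), any Hermitian $H$ with
$\Gamma H=-H\Gamma$ and $\|e^{-iH}-U\|\leq\frac12$ has $\|[Q,H]\|\geq(m-1)/C$.
\end{rem}

\begin{rem}
The exponent in Equation~\ref{eq:intro} is optimal. For $0<\theta\leq\frac12$ take, in
terms of Pauli matrices, $\Gamma=\sigma_z$, $U=-e^{i\theta\sigma_x}$ and
$X=\mathrm{diag}(\theta,0)$. Then $\|[X,U]\|\leq\theta^2$. The diagonal entries of $L_1(x)$
are real and differ by at most $\theta$, so
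\[
\det(\Gamma L_1(x))\leq\theta^2/4-\sin^2\theta<0 .
\]
Thus $\mu_\pi(U)=0$. An admissible $H$ is off-diagonal, so $\|[X,H]\|=\theta\|H\|$. If
$\|H\|<1$ then $\|e^{-iH}-U\|\geq2\cos(\theta/2)-1\geq\theta$. The infimum in
Equation~\ref{eq:intro} is therefore at least $\theta$.

For the position $X/\theta^2$, the commutator with $U$ has norm at most $1$, while the
commutator with any exact chiral logarithm has norm at least $1/\theta$. So some error
must be allowed if $H$ is to be uniformly local.
\end{rem}

\subsection{Real orthogonal and generic unitary matrices}

The obstruction is equally explicit in two other cases. For a real orthogonal $U$ and
$d=1$, the structured matrices are the real ones, and $\cS_0$ consists of those with
positive determinant. So $\mu_\pi(U)$ is the supremum of $\gap(L_1(x))$ over the $x$ with
$\det L_1(x)<0$, and it is zero if there are none. This is the local form of the condition
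$\det U=1$ for a real logarithm.

For a unitary with no symmetry and $d=2$, the double of the empty family is chiral. Then
$\mu_\pi(U)$ is found by applying Equation~\ref{eq:dist} to the Hermitian matrices
\[
\Sigma L_2(x)=\begin{bmatrix}s_2&-(U+I+s_1)^\dagger\\-(U+I+s_1)&-s_2\end{bmatrix},
\]
with $p$ equal to half their size.

\end{document}
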